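# The Effective Horizon of Temporal Difference Learning With Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard finite time bounds for temporal difference learning (TD) along a Markov trajectory multiply the horizon $H=1/(1-\gamma)$ by a power of the mixing time $\tau$. We determine how these quantities must enter. Under the assumptions of Bhandari, Russo and Singal, we find the minimax error for estimating the value function at the TD fixed point, jointly in the sample size, horizon, mixing time, conditioning, reward bound and parameter norm. The bounds match up to constants, except for a transient term that costs at most one logarithm. In the conditioning-free $1/\sqrt T$ rate, the correct horizon is $\min\{H,\tau^2\}$. It is attained by an unprojected mini-batch form of TD with two step-sizes. For unmodified TD(0) on a rapidly mixing chain, we show that the factor $H$ improves to $\sqrt H$ and no further.

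## 1 Introduction

Temporal difference learning (Sutton, 1988) fits a value function to a stream of transitions. With linear features, its limit $\theta^*$ was characterized by Tsitsiklis and Van Roy (1997). Bhandari, Russo and Singal (2018, Theorem 3) gave finite time guarantees for a single trajectory of length $T$. For TD projected onto a ball of radius $R\ge\|\theta^*\|$, their bounds on the mean-squared value error are, up to logarithms,
$$
\frac{HG^2\tau}{\sqrt T}\qquad\text{and}\qquad \frac{H^2G^2\tau}{\omega T}. \tag{1}
$$
Here $r$ bounds the rewards, $G=r+R$, and $\omega$ is the smallest eigenvalue of the feature covariance.

Later work removed the projection and improved individual factors in (1). This paper asks for the best bound that any method can achieve under the same assumptions.

### 1.1 Contributions

- *A shorter effective horizon:* Let $K=\min\{H,\tau^2\}$. Theorem 1 replaces $H\tau$ by $K\sqrt\tau$ in the first bound of (1), and $H^2$ by $K^2$ in the second. The full horizon remains only in terms of order $\tilde O(1/T)$ that are bounded independently of $\omega$. The algorithm has no projection, and its cost per transition is linear in the number of features.

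- *A matching lower bound:* Theorem 2 shows that these rates are optimal in all parameters at once. For example, when $R=r=1$ and the dimension and conditioning are unrestricted, the minimax error is, up to universal constants,
$$
\min\Big\{1,\ \min\{H,\tau^2\}\sqrt{\frac{\tau}{T}}+\frac{H^2\tau}{T}\Big\}. \tag{2}
$$
Thus a discount-free coefficient of $1/\sqrt T$ is possible, and its exact order is $\tau^{5/2}$.

- *The horizon dependence of TD(0) itself:* Theorem 3 shows that unmodified TD(0) achieves a leading term $\tilde O(\sqrt{HK\tau/T})$. No deterministic step-sizes in $[0,1]$ and averaging weights can remove the factor $\sqrt H$.

### 1.2 Related Literature

**Finite time analysis with Markovian noise:** Srikant and Ying (2019) removed the projection from the fast rate, and Lee and Orabona (2025) removed it from the conditioning-free rate. Patil et al. (2023) and Samsonov et al. (2024) obtain fast rates without knowing $\omega$, using tail averaging and subsampling. Dorfman and Levy (2022) improve $\tau/\sqrt T$ to $\sqrt{\tau/T}$. Lee and Orabona (2026) prove, in our notation, the bound $\tilde O(\min\{HG^2\tau/\sqrt T,\ H^2G^2\tau^2/(\omega T)\})$. Their result holds with high probability for a single schedule, two features we do not pursue. In all these bounds the full horizon multiplies the leading term of the value error.

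**Dependence on the discount factor:** The closest work is Liu and Olshevsky (2021), building on Ollivier (2018). They express the drift of TD through a Dirichlet form and observe that only the constant component of the error degrades as $\gamma\to1$. Estimating that component separately moves $H$ into a lower-order term. We use both ideas. Their correction comes from the average reward, so it targets the mean of the true value function, and their estimate need not converge to $V_{\theta^*}$. Our bounds concern $V_{\theta^*}$ itself, contain no approximation error, and are sharp jointly in $H$ and $\tau$.

**Statistical optimality:** Mou et al. (2024) and Li, Lan and Pananjady (2023) give instance-optimal leading terms with Markovian data, with remainders that depend on the conditioning of the instance. For independent transitions, Li et al. (2024) and Duan, Wang and Wainwright (2024) give horizon-dependent upper and lower bounds, and Kobeissi and Berthier (2026) give a $1/T$ rate free of $\omega$. Nagaraj et al. (2020) show that a factor $\tau$ is necessary in misspecified Markovian regression. Our lower bound lets the dimension grow with $T$, and it identifies a second effect of mixing, through $K$.

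## 2 Problem formulation

**Markov reward process.** Consider a finite, irreducible, aperiodic chain with kernel $P$, stationary distribution $\pi$, rewards $|\mathcal R(s,s')|\le r$ and discount factor $\gamma\in[0,1)$. Put
$$\Delta(t)=\max_s d_{\rm TV}(P^t(s,\cdot),\pi),$$
and let $\tau\ge1$ be an integer with $\Delta(\tau)\le1/4$. Then $\Delta(t)\le2^{-\lfloor t/\tau\rfloor}$ (Levin and Peres, 2017, Section 4.5).

**Features and norms.** Let $V_x(s)=\phi(s)^\top x$, where $\phi(s)\in\mathbb R^d$ has Euclidean norm at most one. Write $\bar\phi=\mathbb E_\pi\phi$ and $\Sigma=\mathbb E_\pi\phi\phi^\top$, and assume $\Sigma\succeq\omega I$ with $\omega>0$. Errors are measured by $\|V\|_D^2=\mathbb E_\pi V^2$. They split as
$$\|V_x\|_D^2=\|x\|_\Sigma^2=\operatorname{Var}_\pi(V_x)+(\bar\phi^\top x)^2 .$$
We call the two terms the *shape* error and the *level* error.

**Constants.** The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants. The letter $C$ denotes such a constant.

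## 3 Temporal difference learning

Write $\phi_t=\phi(s_t)$ and $\mathcal R_t=\mathcal R(s_t,s_{t+1})$. TD(0) iterates $\theta_{t+1}=\theta_t+\alpha_tg_t(\theta_t)$, where
$$g_t(\theta)=\big(\mathcal R_t+\gamma V_\theta(s_{t+1})-V_\theta(s_t)\big)\phi_t .$$
The stationary mean of $g_t(\theta)$ is $\bar g(\theta)=b-A\theta$, with $A=\mathbb E[\phi_0(\phi_0-\gamma\phi_1)^\top]$ and $b=\mathbb E[\mathcal R_0\phi_0]$. The fixed point is $\theta^*=A^{-1}b$. Fix $R>0$ with $\|\theta^*\|\le R$, and define
$$
H=\frac1{1-\gamma},\qquad K=\min\{H,\tau^2\},\qquad N=\frac T\tau,\qquad M=\min\{R,Hr\},
$$
$$
\sigma_0^2=r^2+rM,\qquad \sigma^2=r^2+\min\{rM,\ R^2/K\},\qquad \mathcal L=\frac{H^2r^2+HR^2}{N}.
$$
Note that $\sigma\le\sigma_0\le G$.

## 4 Outline of analysis

The shape error is spread over many noisy directions, so it calls for small steps. The level error relaxes slowly but is one-dimensional, so it calls for large steps. We estimate the two with different step-sizes.

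**Mean path:** Section 5 shows that the drift controls the shape with constant $K$.

**Independent blocks:** Section 6 builds an update whose noise is controlled both forward and backward in time. The backward control bounds the level.

**Markov noise:** Section 7 combines two runs and transfers the bounds to a single trajectory.

**Optimality and TD(0):** Sections 8 and 9 give the lower bound and the results for unmodified TD(0).

## 5 Key properties of mean-path TD

Let $\mathcal E(f)=\frac12\mathbb E(f(s_1)-f(s_0))^2$ for the stationary chain. For a random vector, $\operatorname{Var}$ denotes the sum of the coordinate variances. The first lemma is standard. The square in part (b) reflects the quadratic speed-up available to nonreversible chains (Diaconis, Holmes and Neal, 2000).

**Lemma 1.** *For the stationary chain, any vector-valued $h$ and any real-valued $f$,*

(a) $\operatorname{Var}\big(\sum_{t<m}h(s_t,s_{t+1})\big)\lesssim m\tau\,\mathbb E\|h(s_0,s_1)\|^2$;

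(b) $\operatorname{Var}_\pi(f)\le32\tau^2\mathcal E(f)$.

*Proof.* The matrix $U=P^t-\mathbf 1\pi^\top$ satisfies $\sum_{s'}|U(s,s')|\le2\Delta(t)$ and $\sum_s\pi(s)|U(s,s')|\le2\pi(s')$. Cauchy–Schwarz gives $\|Uf\|_D\le2\sqrt{\Delta(t)}\|f\|_D$.

For (a), it suffices to treat scalar $h$. Conditioning on $s_1$ and $s_t$ bounds the covariance at lag $t\ge1$ by $2\sqrt{\Delta(t-1)}\,\mathbb Eh^2$. These factors sum to $O(\tau)$.

For (b), the covariance of $f(s_0)$ and $f(s_{4\tau})$ is at most $\frac12\operatorname{Var}_\pi(f)$. Hence $\operatorname{Var}_\pi(f)\le\mathbb E(f(s_{4\tau})-f(s_0))^2\le(4\tau)^2\cdot2\mathcal E(f)$. ∎

Put $S=(A+A^\top)/2$ and $Q(x)=x^\top Sx$. Expanding the square in $\mathcal E$ gives the identity of Liu and Olshevsky (2021):
$$Q(x)=(1-\gamma)\|x\|_\Sigma^2+\gamma\,\mathcal E(V_x). \tag{3}$$

**Lemma 2.** *For every $x\in\mathbb R^d$, the following hold.*

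(a) $\|x\|_\Sigma^2/H\le Q(x)\le2\|x\|^2$ *and* $\operatorname{Var}_\pi(V_x)\le32KQ(x)$. *Moreover,* $\bar\phi^\top S^{-1}\bar\phi\le H$ *and* $\operatorname{tr}(\Sigma S^{-1})\le32K/\omega+H$.

(b) $\mathbb E(V_x(s_0)-\gamma V_x(s_1))^2=\mathbb E(V_x(s_1)-\gamma V_x(s_0))^2\le2Q(x)$. *Also, $\|Ax\|^2$ and $\|A^\top x\|^2$ are at most $2Q(x)$.*

(c) $\|x\|_\Sigma^2\lesssim K^2\|Ax\|^2/\omega+(\bar\phi^\top x)^2$.

(d) $\|V_{\theta^*}\|_D\le M$ *and* $Q(\theta^*)\le rM$.

*Proof.* The first claims in (a) follow from (3) and Lemma 1(b). They give $\bar\phi\bar\phi^\top\preceq HS$ and $\Sigma\preceq32KS+\bar\phi\bar\phi^\top$. The remaining claims follow because $d\omega\le\operatorname{tr}\Sigma\le1$.

Both expectations in (b) equal $(1-\gamma)^2\|x\|^2_\Sigma+2\gamma\mathcal E(V_x)$. Now apply Jensen's inequality to
$$Ax=\mathbb E[\phi_0(V_x(s_0)-\gamma V_x(s_1))],\qquad A^\top x=\mathbb E[\phi_1(V_x(s_1)-\gamma V_x(s_0))].$$

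For (c), part (a) gives $\|x\|_\Sigma^2\le32K\omega^{-1/2}\|x\|_\Sigma\|Ax\|+(\bar\phi^\top x)^2$. Young's inequality completes the bound.

For (d), use $\|V_{\theta^*}\|_D\le R$ and $\|V_{\theta^*}\|_D^2/H\le Q(\theta^*)=b^\top\theta^*\le r\|V_{\theta^*}\|_D$. ∎

## 6 Analysis for independent blocks

A *block* consists of an anchor state $u$ and a path $(s_0,\dots,s_m)$, where $m\ge\tau$. It is *ideal* if the path is stationary and $u\sim\pi$ is independent of it. Put $\rho=\tau/m$ and
$$
\hat b=\frac1m\sum_{t<m}\mathcal R_t\phi_t,\qquad
\hat A=\frac1m\Big[\sum_{t<m}\phi_t(\phi_t-\gamma\phi_{t+1})^\top+\phi(u)(\phi_m-\phi_0)^\top\Big]. \tag{4}
$$
Thus $\hat b-\hat A\theta$ is a mini-batch TD direction with one extra term. That term has mean zero in an ideal block. Its purpose is to make $\hat A^\top$ as well behaved as $\hat A$.

**Lemma 3.** *For an ideal block, $\mathbb E\hat A=A$ and $\mathbb E\hat b=b$. For every $x$,*
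$$
\mathbb E\|(\hat A-A)x\|^2+\mathbb E\|(\hat A-A)^\top x\|^2\lesssim\rho\,Q(x),\qquad
\mathbb E\big(x^\top(\hat b-b)\big)^2\lesssim\rho r^2\|x\|_\Sigma^2 .
$$

*Proof.* The means follow from stationarity and the independence of $u$. With $f_t=V_x(s_t)$ and $f_u=V_x(u)$, summation by parts gives
$$
\begin{aligned}
m\hat Ax&=\sum_{t<m}\phi_t(f_t-\gamma f_{t+1})+\phi(u)(f_m-f_0),\\
m\hat A^\top x&=\sum_{t<m}\phi_{t+1}(f_{t+1}-\gamma f_t)+\phi_0(f_0-f_u)-\phi_m(f_m-f_u).
\end{aligned}
$$
By Lemmas 1(a) and 2(b), each sum has variance $O(m\tau Q(x))$. Each boundary term has second moment at most $4\operatorname{Var}_\pi(V_x)\lesssim\tau^2Q(x)\le m\tau Q(x)$. The bound on $\hat b$ follows from Lemma 1(a). ∎

By Lemmas 2(b) and 3, there is a universal $\beta_0\in(0,1/2]$ such that, for all $0<\beta\le\beta_0$ and all $x$,
$$\max\big\{\mathbb E\|\hat Ax\|^2,\ \mathbb E\|\hat A^\top x\|^2\big\}\le \frac{Q(x)}{2\beta}. \tag{5}$$
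An inequality of the first type also underlies the step-size choice of Samsonov et al. (2024).

**Lemma 4.** *Let $(\hat A_k,\varepsilon_k)$ be i.i.d. with means $(A,0)$, and suppose (5) holds for some $\beta\le1/2$. Put $\nu=\mathbb E\|\varepsilon_k\|^2$ and*
$$x_{k+1}=(I-\beta\hat A_k)x_k+\beta\varepsilon_k,\qquad \bar x=\frac1n\sum_{k=n}^{2n-1}x_k .$$

(a) *If $\varepsilon_k=0$, then $\frac1n\sum_{k=n}^{2n-1}\mathbb EQ(x_k)\le\|x_0\|^2e^{-\beta\omega n/H}/(\beta n)$.*

(b) *If $x_0=0$, then $\frac1n\sum_{k<2n}\mathbb EQ(x_k)\le4\beta\nu$ and $\mathbb E\|A\bar x\|^2\lesssim\nu/n$.*

(c) *If $x_0=0$ and $\mathbb E(w^\top\varepsilon_k)^2\le\kappa Q(w)$ for all $w$, then for every $v$,*
$$\mathbb E(v^\top\bar x)^2\lesssim\kappa\min\big\{\beta\|v\|^2,\ v^\top S^{-1}v/n\big\}.$$

*Proof.* Expanding the square and using (5) gives
$$\mathbb E\big[\|x_{k+1}\|^2\mid x_k\big]\le\|x_k\|^2-\beta Q(x_k)+2\beta^2\nu. \tag{6}$$
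For (a), use $Q(x)\ge\omega\|x\|^2/H$ during the first $n$ steps, and sum (6) over the next $n$. Summing (6) also gives the first claim of (b).

Let $\bar x_j=j^{-1}\sum_{k<j}x_k$. Since $\bar x=2\bar x_{2n}-\bar x_n$, it suffices to prove the remaining claims for $\bar x_j$ with $j\in\{n,2n\}$.

The vectors $\xi_k=\varepsilon_k-(\hat A_k-A)x_k$ are martingale differences, and
$$A\bar x_j=-\frac{x_j}{\beta j}+\frac1j\sum_{k<j}\xi_k .$$
By (6), $\mathbb E\|x_j\|^2\le2\beta^2j\nu$. By (5) and (6),
$$\sum_{k<j}\mathbb E\|\xi_k\|^2\le2j\nu+\beta^{-1}\sum_{k<j}\mathbb EQ(x_k)\le4j\nu.$$
This proves (b).

For (c), define the backward recursion
$$w_{j-1}=0,\qquad w_{k-1}=(I-\beta\hat A_k)^\top w_k+\beta v. \tag{7}$$
Unrolling both recursions gives $j\,v^\top\bar x_j=\sum_{k<j}w_k^\top\varepsilon_k$. The vector $w_k$ depends only on samples with index greater than $k$. Conditioning on those samples shows that the summands are uncorrelated, and that
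$$j^2\,\mathbb E(v^\top\bar x_j)^2\le\kappa W,\qquad W:=\sum_{k=0}^{j-1}\mathbb EQ(w_k).$$
Expand $\|w_{k-1}\|^2$, apply the transposed bound in (5), and sum over $k$. This yields
$$W\le2\sum_{k=0}^{j-1}v^\top\mathbb Ew_k+2\beta j\|v\|^2 .$$
Condition (5) implies $\|I-\beta A\|\le1$, so $\|\mathbb Ew_k\|\le\beta j\|v\|$. Alternatively, we may use $2v^\top w\le\frac12Q(w)+2v^\top S^{-1}v$ and $\|v\|^2\le2v^\top S^{-1}v$. The two estimates give
$$W\le\min\big\{4\beta j^2\|v\|^2,\ 8j\,v^\top S^{-1}v\big\}, \tag{8}$$
which proves (c). ∎

## 7 Analysis for the Markov chain observation model: Two-rate TD algorithm

We now observe one trajectory $s_0,\dots,s_T$ from an arbitrary initial state. Assume $N\ge256$ and set
$$m=\tau\lceil3\log_2N\rceil,\qquad n=\lfloor T/(6m)\rfloor .$$
Then $n\ge1$, $\Delta(m)\le N^{-3}$, $n\asymp N/\log N$ and $\rho/n\asymp1/N$.

> **Algorithm 1: Two-rate TD**
>
> **Input:** a step-size $\beta\in(0,\beta_0]$. Initialize $\theta_0=\theta_0'=0$.
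>
> **For** $k=0,\dots,2n-1$:
>
> 1. Take the block with anchor $u_k=s_{3mk+m}$ and path $(s_{3mk+2m},\dots,s_{3mk+3m})$. Define $\hat A_k,\hat b_k$ by (4).
> 2. Slow update: $\theta_{k+1}=\theta_k+\beta(\hat b_k-\hat A_k\theta_k)$.
> 3. Fast update: $\theta'_{k+1}=\theta'_k+\beta_0(\hat b_k-\hat A_k\theta'_k)$.
>
> **Output:** $\displaystyle \hat V(s)=\frac1n\sum_{k=n}^{2n-1}\big[V_{\theta_k}(s)+V_{\theta'_k}(u_k)-V_{\theta_k}(u_k)\big]$.

The output is a linear value function plus a scalar offset. No matrix needs to be formed, so memory and time per transition are $O(d)$. When $\beta=\beta_0$, the two runs coincide and the offset vanishes.

### 7.1 Finite time bounds

**Theorem 1.** *Let $N\ge256$ and $\mathcal T=(HR^2/n)\,e^{-\beta_0\omega n/H}$. Algorithm 1 satisfies the following.*

(a) *With $\beta=\min\{\beta_0,\ R/(\sigma\sqrt{\rho n})\}$,*
$$\mathbb E\|\hat V-V_{\theta^*}\|_D^2\lesssim\frac{KR\sigma}{\sqrt N}+\frac{H^2r^2+HR^2}{N}+\mathcal T .$$

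(b) *With $\beta=\beta_0$,*
$$\mathbb E\|\hat V-V_{\theta^*}\|_D^2\lesssim\frac{K^2\sigma^2}{\omega N}+\frac{H^2r^2+HR^2}{N}+\mathcal T .$$

**Remark 1.** We always have $\mathcal T\lesssim HR^2\log N/N$, so part (a) is free of conditioning. Once $\omega N/H\ge C\log^2N$, we have $\mathcal T\lesssim\mathcal L$ and the transient can be dropped.

**Remark 2.** Neither step-size uses $\omega$. In part (b), the only problem parameter needed besides $\gamma$ is the mixing bound $\tau$.

### 7.2 Analysis

In Steps 1–3 we assume that the blocks are independent and ideal. Step 4 removes this assumption by a standard blocking argument (see Yu, 1994).

*Step 1: Decompose the error.* We separate initial error from noise, as in Bach and Moulines (2013). Write $e_k=\theta_k-\theta^*=e_k^{(0)}+e_k^{(1)}+e_k^{(2)}$, where each part follows the recursion of Lemma 4. Lemmas 2 and 3 give the following parameters, up to universal constants.

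| Part | Initial value | Noise | $\nu$ | $\kappa$ |
|---|---|---|---|---|
| $e^{(0)}$ | $-\theta^*$ | $0$ | $0$ | $0$ |
| $e^{(1)}$ | $0$ | $\hat b_k-b$ | $\rho r^2$ | $\rho Hr^2$ |
| $e^{(2)}$ | $0$ | $-(\hat A_k-A)\theta^*$ | $\rho rM$ | $\rho R^2$ |

The last entry uses $|w^\top(\hat A-A)\theta^*|\le R\|(\hat A-A)^\top w\|$.

Decompose $e_k'=\theta_k'-\theta^*$ in the same way, and let bars denote averages over $n\le k<2n$. Put $I(\beta)=R^2e^{-\beta\omega n/H}/(\beta n)$, so that $HI(\beta_0)\lesssim\mathcal T$. Lemma 4(a) with convexity of $Q$, and Lemma 4(c) with $v=\bar\phi$, give
$$
\mathbb EQ(\bar e^{(0)})\le I(\beta),\qquad \mathbb E(\bar\phi^\top\bar e^{(1)})^2+\mathbb E(\bar\phi^\top\bar e^{(2)})^2\lesssim\mathcal L. \tag{9}
$$
The same bounds hold for the fast run, with $\beta_0$ in place of $\beta$.

*Step 2: Prove part (a).* We have
$$
\hat V-V_{\theta^*}=(V_{\bar e}-\bar\phi^\top\bar e)+\bar\phi^\top\bar e'+Z,\qquad
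Z=\frac1n\sum_{k=n}^{2n-1}(\phi(u_k)-\bar\phi)^\top(e_k'-e_k).
$$
The squared norm of the first term is $\operatorname{Var}_\pi(V_{\bar e})$. By Lemma 2(a), (9) and Lemma 4(b), its three parts contribute at most constant multiples of $KI(\beta)$, $K\beta\rho r^2$ and $K\beta\rho rM$.

There is a second bound on the last part. Applying Lemma 4(c) with $v=\phi(s)$ and averaging over $s\sim\pi$ gives $\mathbb E\|\bar e^{(2)}\|_\Sigma^2\lesssim\beta\rho R^2$. Taking the better of the two,
$$\mathbb E\operatorname{Var}_\pi(V_{\bar e})\lesssim KI(\beta)+K\beta\rho\sigma^2 .$$

For the level, (9) gives $\mathbb E(\bar\phi^\top\bar e')^2\lesssim\mathcal T+\mathcal L$.

Finally, $u_k$ is independent of the earlier blocks, so $Z$ is an average of martingale differences. Lemmas 2(a), 4(a) and 4(b) give
$$
\mathbb EZ^2=\frac1{n^2}\sum_{k=n}^{2n-1}\mathbb E\operatorname{Var}_\pi(V_{e_k'-e_k})
\lesssim\frac Kn\big(I(\beta)+I(\beta_0)+\rho\sigma_0^2\big)\lesssim KI(\beta)+\mathcal T+\mathcal L .
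$$
The last inequality uses $KrM\le HrR\le H^2r^2+R^2$.

For the stated step-size, $K\beta\rho\sigma^2\lesssim KR\sigma/\sqrt N$. If $\beta<\beta_0$, the same bound holds for $KI(\beta)$. Otherwise $KI(\beta)\lesssim\mathcal T$. This proves (a).

*Step 3: Prove part (b).* Now $\hat V-V_{\theta^*}=V_{\bar e}$, and (9) gives $\mathbb E\|\bar e^{(0)}\|_\Sigma^2\lesssim\mathcal T$. Lemma 2(c), Lemma 4(b) and (9) give
$$
\mathbb E\|\bar e^{(1)}\|_\Sigma^2\lesssim\frac{K^2r^2}{\omega N}+\mathcal L,\qquad
\mathbb E\|\bar e^{(2)}\|_\Sigma^2\lesssim\frac{K^2rM}{\omega N}+\mathcal L .
$$
Lemma 4(c), averaged over $v=\phi(s)$, also gives
$$\mathbb E\|\bar e^{(2)}\|_\Sigma^2\lesssim\frac{R^2}{N}\operatorname{tr}(\Sigma S^{-1})\lesssim\frac{KR^2}{\omega N}+\mathcal L .$$
Taking the better bound on $\bar e^{(2)}$ proves (b).

*Step 4: Return to the trajectory.* Given the earlier blocks, the law of the next block is within total variation $\delta=2N^{-3}$ of the ideal law. Successive maximal couplings therefore produce an i.i.d. ideal sequence whose $j$th block differs from the real one with conditional probability at most $\delta$. Let $F_j$ be the event that the first disagreement occurs at block $j$. Outside $\bigcup_jF_j$ the outputs agree, so Steps 2 and 3 bound that contribution.

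For the real iterates, put $Y_k=G^2+\|e_k\|^2+\|e_k'\|^2$. Since $\|\hat A_k\|\le4$ and $\|\hat b_k\|\le r$, we have $Y_{k+1}\le CY_k$ on every path. Comparing with (6) under the ideal law gives
$$\mathbb E[Y_{k+1}\mid\text{past}]\le(1+C\delta)Y_k+CG^2 .$$
Since $n\delta\le1$, it follows that for $j\le k\le2n$,
$$\mathbb E[Y_k\mid\text{past before block }j]\lesssim Y_j+nG^2,\qquad\text{and hence}\qquad \mathbb EY_k\lesssim nG^2 .$$
For $k\le j$, we get $\mathbb E[Y_k\mathbf 1_{F_j}]\le\delta\,\mathbb EY_k\lesssim\delta nG^2$. For $k>j$, condition just after block $j$ and use $Y_{j+1}\le CY_j$ to get
$$\mathbb E[Y_k\mathbf 1_{F_j}]\lesssim\mathbb E[(Y_j+nG^2)\mathbf 1_{F_j}]\lesssim\delta nG^2 .$$
On every path, $\|\hat V-V_{\theta^*}\|_D^2\lesssim n^{-1}\sum_{k=n}^{2n-1}Y_k$. Summing over $j$ bounds the contribution of disagreements by $C\delta n^2G^2\lesssim G^2/N\lesssim\mathcal L$. ∎

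## 8 A matching lower bound

Let $\mathfrak R$ be the minimax value of $\mathbb E\|\hat V-V_{\theta^*}\|_D^2$. The supremum is over finite reward processes and feature maps, of any dimension, that satisfy the assumptions of Sections 2 and 3 with parameters $(\gamma,\tau,\omega,r,R)$. The infimum is over all estimators based on a stationary trajectory of $T$ transitions. An estimator may know these parameters, the features and the reward function.

**Theorem 2.** *Suppose $\gamma\ge1/2$, $T\ge\tau\ge25$, $\omega\le1/16$ and $R\le Hr/\sqrt\omega$. Define*
$$
\Psi=\min\left\{M^2,\ \ \min\Big\{\frac{KR\sigma}{\sqrt N},\ \frac{K^2\sigma^2}{\omega N}\Big\}+\frac{H^2r^2+HR^2}{N}\right\}.
$$
*Then $\Psi\lesssim\mathfrak R\lesssim\Psi\log(2N)$. If $\omega N/H\ge C\log^2(2N)$, then $\mathfrak R\asymp\Psi$.*

The restriction on $R$ loses nothing, since Lemma 2(d) gives $\|\theta^*\|\le Hr/\sqrt\omega$ for every instance.

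The upper bounds follow from Theorem 1, Remark 1 and the estimator $\hat V=0$, whose error is at most $M^2$. That estimator also covers $N<256$, where $\Psi\asymp M^2$. The lower bound is proved in Appendix A. Its main construction uses features that oscillate with period about $\sqrt K$ along deterministic paths of length about $\tau$.

**Remark 3.** To obtain (2), take $R=r=1$ and let $\omega\downarrow0$ in the lower bound. Theorem 1(a) matches it with no logarithmic loss, because
$$\mathcal T\lesssim \frac{H\log N}{N}\le\frac{H^2+\log^2N}{N}\lesssim \frac{H^2}{N}+\frac1{\sqrt N}.$$

## 9 Extension to unmodified TD(0)

With only one step-size, TD must compromise between shape and level. The next theorem measures the cost.

**Theorem 3.** *Run unprojected TD(0) from $\theta_0=0$ on a stationary trajectory, with $T\ge2$.*

(a) *Let $\ell=\tau\lceil3\log_2T\rceil$ and $\bar\theta_T=T^{-1}\sum_{t<T}\theta_t$. There is a universal $c>0$ such that every constant step-size $0<\alpha\le c/(H\ell)$ gives*
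$$
\mathbb E\|V_{\bar\theta_T}-V_{\theta^*}\|_D^2\lesssim\frac{HR^2}{\alpha T}+K\alpha\ell\sigma_0^2+\frac{H^2G^2\ell}{T}(1+\alpha^2\ell T)^2 .
$$

(b) *Fix any deterministic step-sizes $\alpha_t\in[0,1]$ and probability weights $p_0,\dots,p_T$. There is an instance with $\tau=R=r=1$ on which $\bar\theta=\sum_tp_t\theta_t$ satisfies*
$$\mathbb E\|V_{\bar\theta}-V_{\theta^*}\|_D^2\gtrsim\min\{1,\sqrt{H/T}\}.$$

For large $T$, part (a) permits $\alpha=(R/\sigma_0)\sqrt{H/(K\ell T)}$. The error is then at most
$$C\sqrt{HK}\,R\sigma_0\sqrt{\ell/T}$$
plus a term of order $\ell/T$ whose coefficient depends only on $H,K,R$ and $r$. For a fixed mixing time, the leading coefficient therefore grows as $\sqrt H$, and part (b) shows that this exponent is exact. The proofs are in Appendix B.

## 10 Conclusions

Along one trajectory, the shape of the TD fixed point has effective horizon $\min\{H,\tau^2\}$. The full horizon is paid only for one scalar, its level. Treating the two separately gives the minimax rate under the assumptions behind (1).

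Several questions remain. Our bounds hold in expectation and require an upper bound on the mixing time. We do not know whether the logarithm in the transient is necessary, or how to attain both parts of Theorem 1 with one schedule that does not use $\omega$. We have not treated eligibility traces or optimal stopping.

## Appendix A. Proof of the lower bound in Theorem 2

We use Assouad's lemma together with Pinsker's inequality (Tsybakov, 2009, Theorem 2.12). Suppose that laws indexed by $z\in\{\pm1\}^d$ have Kullback–Leibler divergence at most $1/2$ whenever their indices differ in one coordinate. Then, for some $z$, any estimator makes at least $d/4$ coordinate errors in expectation. The case $d=1$ is the two-point method.

### A.1 A family of chains

Fix an integer $L\ge2$ with $\tau/10\le L\le\tau/5$, and a positive probability vector $q$ over *path types*. The chain has a hub $o$ and states $(i,1),\dots,(i,L)$ for each type $i$. From the hub, it stays put with probability $1-1/L$ and moves to $(i,1)$ with probability $q_i/L$. It then traverses that path deterministically and returns to the hub.

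**Lemma 5.** *This chain has $\pi(o)=1/2$, $\pi(i,l)=q_i/(2L)$ and $\Delta(\tau)\le1/4$. The divergence between the trajectory laws for $q$ and $q'$ is at most $6N\,{\rm KL}(q\|q')$.*

*Proof.* The stated distribution solves the balance equations. From any state, the chain is at the hub after $L$ steps with probability at least $(1-1/L)^L\ge1/4$. Coupling gives $\Delta(5L)\le(3/4)^5<1/4$. By the chain rule, the divergence equals $\frac12(1+T/L)\,{\rm KL}(q\|q')$. ∎

### A.2 The level terms

Both constructions here have one feature and two path types. Since $\pi(o)=1/2$, it suffices to separate the values at the hub.

*The term $H^2r^2/N$.* Take $\phi\equiv1$. Give reward $0$ on leaving the hub, and rewards $r$ and $-r$ on leaving states of the two paths. Let the first path have probability $(1\pm\eta)/2$, so that $\theta^*=\pm Hr\eta/2$.

Choose $\eta$ to be a small constant times $\min\{N^{-1/2},R/(Hr)\}$. Both instances are admissible, and ${\rm KL}(q\|q')\lesssim\eta^2$. Hence
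$$\mathfrak R\gtrsim\min\{H^2r^2/N,\ R^2\}.$$

*The term $HR^2/N$.* Take $L$ even and $a=M/R\in[\sqrt\omega,1]$. Set $\phi=a$ at the hub and on the first path. On the second path, which has probability $p$, set $\phi=(-1)^l$. Let every reward equal $M/H\le r$.

Then $\Sigma\ge a^2\ge\omega$ and $b=(Ma/H)(1-p/2)$. By (3),
$$A=\frac{a^2}{H}+\chi p,\qquad \chi=\frac{(1-\gamma)(1-a^2)}2+\gamma\Big(1-\frac{1-a^2}{2L}\Big)\in\Big[\frac14,1\Big].$$
Therefore
$$\theta^*(p)=R\,\frac{1-p/2}{1+\chi Hp/a^2}\in[0,R].$$
Let $p_0=a^2/(4H)$ and $p_1=(1+\eta)p_0$, where $\eta$ is a small constant times $\min\{1,(Np_0)^{-1/2}\}$. Then ${\rm KL}(q\|q')\lesssim\eta^2p_0$ and $\theta^*(p_0)-\theta^*(p_1)\gtrsim\eta R$. Hence
$$\mathfrak R\gtrsim a^2\eta^2R^2\asymp\min\{M^2,\ HR^2/N\}.$$

Together, the two constructions give
$$\mathfrak R\gtrsim\min\{M^2,\mathcal L\}. \tag{10}$$

### A.3 The shape term

*Step 1: Choose the scales.* Put $\mathcal F=\min\{KR\sigma/\sqrt N,\ K^2\sigma^2/(\omega N)\}$. Two cases are already covered by (10).

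- If $\mathcal F\le16K^2\sigma^2/N$, then $\mathcal F\lesssim\mathcal L$, because $K^2\sigma^2\le K^2r^2+KR^2$.
- If $\mathcal F>K\sigma^2$, then $\mathcal F\le\mathcal F^2/(K\sigma^2)\le KR^2/N\le\mathcal L$.

In the remaining case we prove $\mathfrak R\gtrsim\mathcal F$. Set
$$d=\Big\lfloor\frac{\mathcal FN}{16K^2\sigma^2}\Big\rfloor\ge1,\qquad \eta^2=\frac{c_1d}{N},$$
where $c_1\le1$ is a small universal constant. The definition of $\mathcal F$ and the case assumptions give
$$
\frac1{16d}\ge\omega,\qquad \eta^2\le\frac1{16K},\qquad d\eta^2K^2\sigma^2\le R^2,\qquad \eta^2K^2\sigma^2\asymp\mathcal F. \tag{11}
$$

Let $J=\min\{\lceil5\sqrt H\rceil,\lfloor\tau/5\rfloor\}$, so $J\ge5$ and $J\asymp\sqrt K$. Let $L$ be the largest multiple of $J$ not exceeding $\tau/5$, and let $\vartheta$ be the angle $2\pi/J$. Then
$$\sin\vartheta\asymp K^{-1/2},\qquad \lambda_i:=1-\gamma\cos(i\vartheta)\asymp1/K\quad(i=1,2).$$
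Define
$$f(l)=\sin(l\vartheta),\qquad h(l)=\cos(2l\vartheta)-\cos(l\vartheta).$$
Write $\langle\cdot\rangle$ for the average over $l=1,\dots,L$, and $f_+(l)=f(l+1)$. Trigonometric orthogonality gives
$$\langle f\rangle=\langle h\rangle=\langle fh\rangle=0,\qquad\langle f^2\rangle=\tfrac12,\qquad\langle h^2\rangle=1,$$
$$\langle ff_+\rangle=\frac{\cos\vartheta}2,\qquad\langle hh_+\rangle=\frac{\cos\vartheta+\cos2\vartheta}2,\qquad\langle fh_+\rangle=-\langle hf_+\rangle=\frac{\sin\vartheta}2 .$$

*Step 2: Define the instances.* Path types are pairs $(j,y)\in\{1,\dots,d\}\times\{\pm1\}$. For $z\in\{\pm1\}^d$, let
$$q_{j,y}=\frac{1+yz_j\eta}{2d}.$$
Put
$$\sigma_1^2=\min\{rM,R^2/K\},\qquad a=\min\{1/4,\ Hr/R\},\qquad \mu=\frac{\sqrt K\sigma_1}{4R}\le\frac14 .$$
With $\mathbf e_0,\dots,\mathbf e_d$ the standard basis of $\mathbb R^{d+1}$, the features are
$$\phi(o)=a\mathbf e_0,\qquad \phi(j,y,l)=\big(a+y\mu h(l)\big)\mathbf e_0+\tfrac12f(l)\mathbf e_j .$$
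Their norms are at most one. The matrix $\Sigma$ is diagonal, with $\Sigma_{00}=a^2+\mu^2/2\ge\omega$ and $\Sigma_{jj}=1/(16d)\ge\omega$.

The reward on leaving $(j,y,l)$ is $c_2r\,yf(l)$, where $c_2\le1$ is another small universal constant. The reward $r_o$ on leaving the hub is chosen next.

*Step 3: Solve for the fixed point.* Since $f(L)=h(L)=0$, the return to the hub does not affect the cyclic averages in Step 1. With $\psi=\mu\gamma\sin\vartheta$, those averages give, for $1\le j\le d$,
$$A_{00}=\frac{a^2}H+\frac{\mu^2(\lambda_1+\lambda_2)}4,\qquad A_{jj}=\frac{\lambda_1}{16d},\qquad A_{0j}=-A_{j0}=\frac{z_j\eta\psi}{8d},$$
$$b_0=\frac{ar_o}2,\qquad b_j=\frac{z_j\eta c_2r}{8d}.$$
All other entries of $A$ vanish. Choose $r_o$ so that
$$\frac{ar_o}2=c_2\Big[A_{00}R+\frac{\eta^2\psi(r+\psi R)}{4\lambda_1}\Big]. \tag{12}$$
This choice does not depend on $z$. Substitution in $A\theta^*=b$ shows that
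$$\theta_0^*=c_2R,\qquad \theta_j^*=\frac{2c_2z_j\eta(r+\psi R)}{\lambda_1}.$$
Since $\psi R\asymp\sigma_1$, we have $|\theta_j^*|\asymp c_2\eta K\sigma$. By (11), $\|\theta^*\|\lesssim c_2R$.

To check the hub reward, multiply (12) by $R$ and use $aR\asymp M$. This gives
$$Mr_o\lesssim c_2\big(M^2/H+\sigma_1^2+\eta^2K\sigma_1(r+\sigma_1)\big)\lesssim c_2rM,$$
where we used $M\le Hr$, $\sigma_1^2\le rM$, $\sigma_1\le M$ and $\eta^2K\le1$. For small enough $c_2$, therefore, $0\le r_o\le r$ and $\|\theta^*\|\le R$. All the instances are admissible.

*Step 4: Apply Assouad's lemma.* Neighboring sign vectors have ${\rm KL}(q\|q')\lesssim\eta^2/d$. By Lemma 5, their trajectory divergence is at most $1/2$ when $c_1$ is small.

On the $2L$ states with index $j$, the function $V_{\theta^*}$ depends on $z$ only through $z_j$. Its two possible restrictions are at squared Euclidean distance $L(\theta_j^*)^2$, and each of these states has stationary mass at least $1/(8dL)$.

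Given $\hat V$, estimate $z_j$ by choosing the nearer restriction. Each wrong sign contributes at least $(\theta_j^*)^2/(32d)$ to the loss. Hence $\mathfrak R\gtrsim\eta^2K^2\sigma^2\asymp\mathcal F$. Together with (10), this proves the lower bound. ∎

## Appendix B. Proof of Theorem 3

### B.1 Part (a)

We compare each iterate with its value $\ell$ steps earlier, following Bhandari, Russo and Singal (2018) and Srikant and Ying (2019). Put $e_t=\theta_t-\theta^*$, with $\theta_t=0$ for $t<0$, and $\bar e=\bar\theta_T-\theta^*$.

Let $\delta_t$ be the TD error at time $t$, and let $y_t=\phi_t^\top e_t$. Let $\tilde\delta_t$ and $\tilde y_t$ be the same quantities evaluated at $\theta_{t-\ell}$. Define $D_t=\|e_t-e_{t-\ell}\|$ and
$$Y=G^2+\max_{t\le T}\mathbb E\|e_t\|^2,\qquad \mathcal Q=\sum_{t<T}\mathbb EQ(e_{t-\ell}),\qquad \mathcal U=\sum_{t<T}\mathbb E\delta_t^2 .$$
Given the history up to time $t-\ell$, the law of $(s_t,s_{t+1})$ is within total variation $T^{-3}$ of stationarity. For $t<\ell$, we take this history to be trivial.

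*Step 1: Bound the shape.* The preceding observation and Lemma 2 give
$$
\begin{aligned}
\mathbb E\tilde y_t\tilde\delta_t&\le-\mathbb EQ(e_{t-\ell})+CYT^{-3},\\
\mathbb E\tilde y_t^2&\le H\,\mathbb EQ(e_{t-\ell})+CYT^{-3},\\
\mathbb E\tilde\delta_t^2&\lesssim\sigma_0^2+\mathbb EQ(e_{t-\ell})+YT^{-3}.
\end{aligned}
$$
On every path, $\sum_{t<T}D_t^2\le\alpha^2\ell^2\sum_{t<T}\delta_t^2$ and $|\delta_t-\tilde\delta_t|\le2D_t$. For small $c$, it follows that
$$\mathcal U\lesssim T\sigma_0^2+\mathcal Q+YT^{-2}. \tag{13}$$

Next, $\|e_{t+1}\|^2\le\|e_t\|^2+2\alpha y_t\delta_t+\alpha^2\delta_t^2$, and
$$y_t\delta_t\le\tilde y_t\tilde\delta_t+D_t|\delta_t|+\frac{\tilde y_t^2}{2H}+2HD_t^2 .$$
Take expectations, sum up to any time at most $T$, and use $H\alpha\ell\le1$. This gives
$$\max_{t\le T}\mathbb E\|e_t\|^2+\alpha\mathcal Q\lesssim R^2+\alpha^2\ell\,\mathcal U+\alpha YT^{-2}.$$
Insert (13) and absorb the small multiples of $\mathcal Q$ and $Y$. We obtain
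$$Y\lesssim G^2(1+\alpha^2\ell T),\qquad \frac{\mathcal Q}T\lesssim\frac{R^2}{\alpha T}+\alpha\ell\sigma_0^2+YT^{-3}. \tag{14}$$
Since $Q(e_t)\le2Q(e_{t-\ell})+4D_t^2$, the second bound also holds for $\mathbb EQ(\bar e)$. Lemma 2(a) then gives
$$\mathbb E\operatorname{Var}_\pi(V_{\bar e})\lesssim K\Big(\frac{R^2}{\alpha T}+\alpha\ell\sigma_0^2+YT^{-3}\Big). \tag{15}$$

*Step 2: Bound the level.* Let $\xi_t=g_t(\theta_t)-\bar g(\theta_t)$. Define deterministic vectors $w_t$ by (7), with $\hat A_k=A$, $\beta=\alpha$, $j=T$ and $v=\bar\phi$. Condition (5) holds by Lemma 2(b). Unrolling the recursion gives
$$\bar\phi^\top\bar e=\frac1T\sum_{t<T}\bar\phi^\top(I-\alpha A)^te_0+\frac1T\sum_{t<T}w_t^\top\xi_t .$$
By (6) and Lemma 2(a), the square of the first term is at most $HR^2/(\alpha T)$. By (8), $\sum_t\|w_t\|_\Sigma^2\le8TH^2$. Also $\|w_t\|\le T$.

Put
$$X_t=w_t^\top\big(g_t(\theta_{t-\ell})-\bar g(\theta_{t-\ell})\big),\qquad \Gamma_t=\big(|w_t^\top\phi_t|+\|w_t\|_\Sigma\big)\big(G+\|e_{t-\ell}\|\big).$$
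The quantity $G+\|e_t\|$ grows by at most a factor $1+2\alpha$ per step, so $D_t\lesssim\alpha\ell(G+\|e_{t-\ell}\|)$. Consequently,
$$|X_t|\lesssim\Gamma_t,\qquad |w_t^\top\xi_t-X_t|\lesssim\alpha\ell\,\Gamma_t .$$
Mixing gives $\mathbb E\Gamma_t^2\lesssim(\|w_t\|_\Sigma^2+T^{-1})Y$, and hence $\sum_t\mathbb E\Gamma_t^2\lesssim TH^2Y$.

If $t'>t+\ell$, conditioning at time $t'-\ell$ gives $|\mathbb EX_tX_{t'}|\lesssim T^{-3}T^2Y$. Bound the remaining pairs by $2|X_tX_{t'}|\le X_t^2+X_{t'}^2$. This gives the first estimate below, and Cauchy–Schwarz gives the second:
$$\mathbb E\Big(\sum_tX_t\Big)^2\lesssim\ell TH^2Y,\qquad \mathbb E\Big(\sum_t(w_t^\top\xi_t-X_t)\Big)^2\lesssim\alpha^2\ell^2T^2H^2Y .$$
Thus
$$\mathbb E(\bar\phi^\top\bar e)^2\lesssim\frac{HR^2}{\alpha T}+\frac{H^2Y\ell}T(1+\alpha^2\ell T).$$
Adding (15) and using (14) proves part (a). ∎

### B.2 Part (b)

Let $\Lambda_t=\sum_{i<t}\alpha_i$, and let $\Lambda$ be a median of $\Lambda_t$ under the weights $p_t$.

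*Small steps leave a level error.* Take one state, with feature $a>0$ and reward $a/H$, where $a^2=\min\{1,H/(2\Lambda)\}$. Then $\theta^*=1$ and
$$1-\theta_t=\prod_{i<t}(1-\alpha_ia^2/H)\ge\max\{0,\ 1-\Lambda_ta^2/H\}.$$
The right side is at least $1/2$ on a set of weight at least $1/2$. The error is therefore at least $a^2/16$. This proves the claim if $\Lambda\le H$. Otherwise it gives an error of at least $H/(32\Lambda)$.

*Large steps create a shape error.* Suppose $\Lambda>H$, and let $d=\lceil\Lambda\rceil$. Draw states $(j_t,y_t,\zeta_t)$ independently and uniformly from $\{1,\dots,d\}\times\{\pm1\}^2$. Set $\phi_t=y_t\mathbf e_{j_t}$ and $\mathcal R_t=\zeta_t$. Then $\theta^*=0$ and $\Sigma=I/d$.

With $B_l=I-\alpha_l\phi_l(\phi_l-\gamma\phi_{l+1})^\top$, we have
$$\bar\theta=\sum_{i<T}\alpha_i\zeta_iW_i\phi_i,\qquad W_i=\sum_{t>i}p_tB_{t-1}\cdots B_{i+1}.$$
The products $y_ly_{l+1}$ are independent uniform signs, so all terms containing $\gamma$ vanish in $\mathbb EW_i$. Hence
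$$\mathbb EW_i=k_iI,\qquad k_i=\sum_{t>i}p_t\prod_{i<l<t}(1-\alpha_l/d).$$
The rewards are independent of the features, and $W_i$ is independent of $\phi_i$. Jensen's inequality and Cauchy–Schwarz give
$$\mathbb E\|\bar\theta\|^2\ge\sum_i\alpha_i^2k_i^2\ge\frac1T\Big(\sum_i\alpha_ik_i\Big)^2 .$$
The last sum telescopes:
$$\sum_i\alpha_ik_i=d\sum_tp_t\Big(1-\prod_{l<t}(1-\alpha_l/d)\Big)\ge\frac d2\big(1-e^{-1/2}\big).$$
The error $\mathbb E\|\bar\theta\|^2/d$ is therefore at least a constant times $\Lambda/T$. One of the two instances has error at least a constant times $\max\{H/\Lambda,\ \Lambda/T\}\ge\sqrt{H/T}$. ∎
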